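# Segmented isotonic regression with a minimum step length in near-linear time per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least-squares fit of a monotone stepwise curve to $I$ data points when the curve has at most $K$ steps and each step has a prescribed minimum length. Bucarey, Labbé, Morales and Pineda solve this problem in $\mathcal O(KI^3)$ time. We give a deterministic exact algorithm that takes $\mathcal O(KI\,\alpha(I)\log^3 I)$ time, where $\alpha$ is the inverse Ackermann function. The factor $K$ disappears when the number of steps is unrestricted or penalized. The algorithm rests on the fact that $\mathcal O(I\log I)$ precomputed thresholds suffice to enforce monotonicity. We also prove that, under the directed $k$-cycle hypothesis, the product $KI$ cannot be improved by a polynomial factor, for any polynomial relation between $K$ and $I$.

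## 1. Introduction

A bidding curve in an electricity market is typically a non-increasing step function with few steps. Motivated by the estimation of such curves, Bucarey et al. (2021) fit a monotone step function to $I$ points under a bound $K$ on the number of steps and a lower bound on their length. The second restriction excludes tiny steps that only reflect noise. Their shortest-path algorithm takes $\mathcal O(KI^3)$ time (Proposition 2 and Section 4.3 of their paper).

We reduce this bound to $\mathcal O(KI\alpha(I)\log^3I)$ in Theorem 1, and show in Theorem 2 that it is conditionally optimal up to subpolynomial factors. Three lines of research are related to these results.

**Reduced isotonic regression.** Without a minimum length, an optimal fit merges level sets of the ordinary isotonic regression (Haiminen et al., 2008). What remains is a shortest-path problem with Monge costs. Hardwick and Stout (2014) solve it in $\mathcal O(KI)$ time, and the algorithm of Chi and Lian (2026) lowers this to $\mathcal O(I\log(K+1))$. We do not improve on that special case. With a minimum length the reduction fails, as Section 2 illustrates, and Theorem 2 conditionally excludes any similar dependence on $K$.

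**Constrained segmentation and binning.** With a minimum length, one can reach $\mathcal O(KI^2+I^2\log I)$ by sorting the arcs of the graph of Bucarey et al. by step value. This device is familiar from the computation of optimal convex polygons (Eppstein et al., 1992). We know of no earlier worst-case bound that is subquadratic in $I$ per step. Related binning problems with size constraints have been treated by mathematical programming (Navas-Palencia, 2020) and by modified pooling of adjacent violators (Matsubara et al., 2023).

We borrow two ideas from changepoint detection. One is to regard the cost as a function of the last step value (Rigaill, 2015; Hocking et al., 2017). The other is to locate breakpoints on convex hulls of cumulative sums (see Romano et al., 2026, and the references there). Our main new ingredient is Proposition 1, which gives a near-linear set of states for the dynamic program.

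**Conditional lower bounds.** Kociumaka and Polak (2022) give conditional lower bounds for shortest paths with a bounded number of arcs in general graphs. We adopt their idea of recording a vertex in the number of arcs used. Here, however, the entire graph has to be encoded in one sequence of observations.

Section 2 states the problem. Section 3 derives the dynamic program, and Section 4 shows how to evaluate it quickly. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Problem definition

The data are points $(\hat p_i,\hat x_i)$, $1\le i\le I$, with $\hat p_1<\dots<\hat p_I$, a terminal coordinate $\hat p_{I+1}>\hat p_I$, an integer $K\le I$ and a minimum length $\delta$. As in the algorithm of Bucarey et al., breakpoints are chosen among the coordinates $\hat p_i$.

Put $n=I$ and $y_i=-\hat x_i$, so that the fitted curve is non-decreasing. We call $0,\dots,n$ *nodes*. For a node $t$, let
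$$q_t=\hat p_{t+1},\qquad S_t=\sum_{i\le t}y_i,\qquad P_t=(t,S_t),\qquad C_t(u)=tu^2-2S_tu .$$
For $s<t$, the mean of $y_{s+1},\dots,y_t$ is the slope $AV(s,t)$ of the segment $P_sP_t$. After subtracting $\sum_i y_i^2$ from the squared error, the problem reads
$$
\begin{aligned}
\text{(LSP)}\qquad \min\ \ &\sum_{j=1}^k\big(C_{t_j}(u_j)-C_{t_{j-1}}(u_j)\big)\\
\text{s.t.}\ \ &0=t_0<\dots<t_k=n,\quad k\le K,\quad u_1\le\dots\le u_k,\\
&q_{t_j}-q_{t_{j-1}}\ge\delta\quad(1\le j\le k).
\end{aligned}
$$
We assume $0<\delta\le q_n-q_0$. A larger $\delta$ is infeasible, and $\delta=0$ can be replaced by the smallest gap between coordinates. Time is measured in arithmetic operations and comparisons, as it is in the $\mathcal O(KI^3)$ bound.

The length constraint can force a breakpoint inside a level set of the isotonic regression. Take $y=(0,1,1,1)$, $q_t=t$ and $\delta=K=2$. The isotonic regression jumps only at node 1, whereas the optimal fit jumps at node 2.

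## 3. A shortest-path formulation with few states

### 3.1. Properties of optimal fits

The first assertion of the following lemma is Proposition 1 of Bucarey et al., whose argument also applies under the length constraint.

**Lemma 1.** *Take an optimal fit with the fewest steps. Its step values are strictly increasing, and $u_j=AV(t_{j-1},t_j)$. Let $s<t<r$ be consecutive breakpoints, let $u<u'$ be the values of the two steps between them, and put*
$$\mu=(u+u')/2,\qquad W=[q_s+\delta,\ q_r-\delta].$$
*Then $S_t-\mu t<S_z-\mu z$ for every node $z\ne t$ with $q_z\in W$.*

*Proof.* Merging two steps of equal value preserves feasibility, so the values are strictly increasing. Each value can therefore be perturbed freely, and must equal the mean of its block.

The terms of the objective that involve $t$ add up to
$$C_t(u)-C_t(u')=2(u'-u)(S_t-\mu t).$$
Replacing $t$ by $z$ is feasible, which gives the weak inequality. In case of equality the new fit is also optimal, so $u=AV(s,z)$ and $u'=AV(z,r)$. Then $P_z$ lies on the two distinct lines $P_sP_t$ and $P_tP_r$, and hence $z=t$. ∎

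We next group the admissible steps. Let $\Lambda$ be the sorted list of the distinct numbers among all $q_t$, $q_t-\delta$ and $q_t+\delta$. Pad it with larger numbers until its length is a power of two, so that $|\Lambda|=\mathcal O(n)$. Repeated halving of $\Lambda$ produces sublists that we call *cells*. Any two cells are disjoint or nested. We say that a node $t$ belongs to a cell or an interval if $q_t$ does.

**Lemma 2.** *In $\mathcal O(n\log n)$ time one can construct pairs $(X,Y)$ of cells, called rectangles, such that:*

1. *$|X|=|Y|$ and $\min Y-\max X\ge\delta$;*
2. *every pair of nodes $(s,t)$ with $q_t-q_s\ge\delta$ lies in exactly one rectangle;*
3. *the sum of $|X|$ over all rectangles is $\mathcal O(n\log n)$.*

*Proof.* Call a pair of equally large cells *full* if $\min Y-\max X\ge\delta$. Call it *partial* if it is not full but $\max Y-\min X\ge\delta$. Start from $(\Lambda,\Lambda)$, split every partial pair into four, and keep the full pairs that arise. Pairs of singletons are never partial, so items 1 and 2 hold.

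Number the cells of size $\ell$ from left to right. If the pair numbered $(a,b)$ is partial, every pair $(a',b')$ with $a'<a$ and $b'>b$ is full. Thus at most one pair is partial for each value of $a+b$. There are consequently $\mathcal O(n/\ell)$ partial pairs and rectangles of size $\ell$. Summing over the $\mathcal O(\log n)$ sizes proves item 3 and the time bound. ∎

The *hull* of a set $Z$ of nodes is the lower convex hull of the points $P_z$, $z\in Z$. For $t\in Z$, let
$$a_Z(t)=\max_{z\in Z,\,z<t}AV(z,t),\qquad b_Z(t)=\min_{z\in Z,\,z>t}AV(t,z),$$
where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The node $t$ is a vertex of the hull exactly when $a_Z(t)<b_Z(t)$. In that case these numbers, when finite, are the slopes of the edges at $t$.

A *port* is a pair $(t,v)$ of a node and a real number. We use two kinds.

- An *edge port* of $Z$ pairs an endpoint of a hull edge with the slope of that edge.
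- Let the node $r$ lie to the left or to the right of all of $Z$. A *tangent port* from $r$ to $Z$ is a pair $(t,v)$ in which $t$ is a hull vertex, $v$ is the slope of $P_tP_r$, and $a_Z(t)\le v\le b_Z(t)$.

Only one line through $P_r$ supports the hull from below. Hence there are at most two tangent ports from $r$ to $Z$.

**Definition 1.** The *exit ports* of a rectangle $(X,Y)$ are:

- (a) the edge ports of every suffix of $X$, including $X$ itself;
- (b) the tangent ports from each node of $Y$ to $X$;
- (c) for each node $s$ with $q_s+\delta\in X$, the tangent ports from $s$ to $\{z\in X:q_z\ge q_s+\delta\}$;
- (d) the port $(0,\min_i y_i)$, if node $0$ belongs to $X$.

Its *entry ports* are:

- (a′) the edge ports of every prefix of $Y$, including $Y$ itself;
- (b′) the tangent ports from each node of $X$ to $Y$;
- (c′) for each node $r$ with $q_r-\delta\in Y$, the tangent ports from $r$ to $\{z\in Y:q_z\le q_r-\delta\}$;
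- (d′) the port $(n,\max_i y_i)$, if node $n$ belongs to $Y$.

**Lemma 3.** *The rectangles have $\mathcal O(n\log n)$ ports in total, and these can be listed in $\mathcal O(n\log^2n)$ time.*

*Proof.* Insert the nodes of $X$ from right to left, keeping the current hull on a stack. Each insertion creates at most one edge, so (a) contributes $\mathcal O(|X|)$ ports. Rules (b) and (c) each ask for at most $|X|$ tangents. Each tangent is found by binary search when the relevant suffix is on the stack. Entry ports are symmetric. Now apply Lemma 2. ∎

The following proposition shows that these ports certify the monotonicity of an optimal fit.

**Proposition 1.** *In the situation of Lemma 1, the rectangle containing $(s,t)$ has an entry port $(t,w)$, and the rectangle containing $(t,r)$ has an exit port $(t,v)$, such that*
$$u\le w\le v\le u'.$$

*Proof.* Let $Z$ be any set of nodes with $t\in Z\subseteq W$. Lemma 1 gives $a_Z(t)<\mu<b_Z(t)$. Define
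$$\operatorname{lo}(Z)=\max\{a_Z(t),u\},\qquad \operatorname{hi}(Z)=\min\{b_Z(t),u'\}.$$
Then $u\le\operatorname{lo}(Z)<\mu<\operatorname{hi}(Z)\le u'$. Enlarging $Z$ can only increase $\operatorname{lo}$ and decrease $\operatorname{hi}$.

If $a_Z(t)\ge u$, then $(t,\operatorname{lo}(Z))$ is an edge port of $Z$. Otherwise $a_Z(t)<u=AV(s,t)<b_Z(t)$, and it is a tangent port from $s$ to $Z$. In the same way, $(t,\operatorname{hi}(Z))$ is an edge port of $Z$ or a tangent port from $r$ to $Z$.

Let $(X',Y)$ be the rectangle containing $(s,t)$, and $(X,Y')$ the one containing $(t,r)$. The cells $X$ and $Y$ both contain $t$, so they are nested. By Lemma 2,
$$\min Y\ge q_s+\delta,\qquad \max X\le q_r-\delta. \tag{1}$$

*Case 1: $X\subseteq W$ and $Y\subseteq W$.* Take $w=\operatorname{lo}(Y)$, which gives an entry port by (a′) or (b′). Take $v=\operatorname{hi}(X)$, which gives an exit port by (a) or (b). Then $w<\mu<v$.

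*Case 2: $X\not\subseteq W$.* By (1), $\min X<q_s+\delta\le q_t$. Since $q_s+\delta\in\Lambda$, it follows that $q_s+\delta\in X$. Moreover $\min X<\min Y$, so $Y\subseteq X$. Therefore
$$Y\subseteq Z:=X\cap W=\{z\in X:q_z\ge q_s+\delta\}.$$
Take $w=\operatorname{lo}(Y)$, which gives an entry port by (a′) or (b′). Take $v=\operatorname{lo}(Z)$, which gives an exit port by (a) or (c). The inclusion $Y\subseteq Z$ yields $w\le v$.

*Case 3: $Y\not\subseteq W$.* Symmetrically, $q_r-\delta\in Y$ and $X\subseteq Z:=Y\cap W$. Take $w=\operatorname{hi}(Z)$, using (a′) or (c′), and $v=\operatorname{hi}(X)$, using (a) or (b). Again $w\le v$. ∎

### 3.2. Dynamic programming over ports

Ports of different rectangles are regarded as different states. Set $E_0(f)=0$ for the exit ports $f$ at node $0$, and $E_0(f)=+\infty$ for the others. For an entry port $e=(t,w)$, define
$$D_k(e)=\min\big\{E_{k-1}(f)+C_t(u)-C_s(u)\big\}, \tag{2}$$
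where $f=(s,v)$ ranges over the exit ports of the same rectangle and $u$ over $[v,w]$. For an exit port $f=(t,v)$, define
$$E_k(f)=\min\big\{D_k(e): e=(t,w)\text{ is an entry port of any rectangle},\ w\le v\big\}. \tag{3}$$

**Corollary 1.** *The optimal value of LSP is the minimum of $D_k(e)$ over $k\le K$ and the entry ports $e$ at node $n$.*

*Proof.* Unfolding a finite value $D_k(e)$ gives $k$ consecutive steps that start at node $0$ and have that total cost. Each step lies in a rectangle, so it is long enough. Consecutive values satisfy $u_j\le w\le v\le u_{j+1}$. The fit is thus feasible.

Conversely, take the fit of Lemma 1. Use the ports of Proposition 1 at its interior breakpoints, and the ports (d) and (d′) at its ends. All step values lie between $\min_i y_i$ and $\max_i y_i$, so these choices are admissible in (2) and (3). ∎

## 4. Acceleration of the recursion

Once the ports at each node are sorted, (3) is a running minimum. It remains to evaluate (2) without examining all pairs of ports.

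### 4.1. Minimization over ordered pieces

Let $J_1,\dots,J_m$ be compact intervals with disjoint interiors, ordered from left to right. Let $h_i$ be a polynomial of degree at most two on $J_i$. We call $(J_i,h_i)$ a *piece* and write
$$g_i(\tau,\sigma)=\min_{u\in J_i}\big(h_i(u)+\tau u^2-2\sigma u\big).$$

In our application, each endpoint is a stored number or a specified root of a stored quadratic. Every test below is then a fixed first-order statement about a constant number of stored reals. By quantifier elimination (Tarski, 1951), it takes $\mathcal O(1)$ arithmetic operations and comparisons. The proof uses a sweep in the style of kinetic data structures (Basch et al., 1999).

**Lemma 4.** *Given $Q$ queries $(\tau,\sigma)$, one can find an index minimizing $g_i(\tau,\sigma)$ for each of them in total time $\mathcal O((m+Q)\log(m+Q))$.*

*Proof.* We need two facts.

(i) *For $i<j$, the difference $g_i-g_j$ is non-decreasing in $\sigma$.* Choose $c$ with $\max J_i\le c\le\min J_j$. Then $g_i+2c\sigma$ is non-decreasing in $\sigma$, and $g_j+2c\sigma$ is non-increasing.

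For $i<j<l$, say that $j$ is *visible between $i$ and $l$ at $\tau$* if $g_j(\tau,\sigma)<\min\{g_i(\tau,\sigma),g_l(\tau,\sigma)\}$ for some $\sigma$.

(ii) *Visibility at $\tau$ implies visibility at every $\tau'\ge\tau$.* Let $u^*$ attain $g_j(\tau,\sigma)$ for a witness $\sigma$, and put $\sigma'=\sigma+(\tau'-\tau)u^*$. Passing to $(\tau',\sigma')$ adds $(\tau'-\tau)(u-u^*)^2$ and a common constant to the three minimands. The square is non-negative and vanishes at $u^*$, so $\sigma'$ is a witness at $\tau'$.

Process the queries by decreasing $\tau$, keeping the surviving pieces in a balanced search tree. Give each piece that has two neighbours a key: the first unanswered query at which it is not visible between them, if there is one. By (ii), the key can be found by binary search. Store the keys in a priority queue.

Before answering a query, repeatedly delete a piece whose key is that query, and recompute the keys of its neighbours. By (ii), a deletion does not change the minimum for this query or any later one. Altogether $\mathcal O(m)$ keys are computed.

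After the deletions, let $i<j<l$ be consecutive survivors, and let $\sigma^*$ witness the visibility of $j$. Suppose that $g_i\le g_j$ at the current query $(\tau,\sigma)$. Then (i) gives $\sigma<\sigma^*$, and hence $g_j<g_l$ at the query. So the values of the survivors decrease strictly up to some position and never decrease after it. One descent in the tree finds this position. ∎

### 4.2. Processing a rectangle

**Proposition 2.** *For a rectangle with $N$ ports, all the values (2) and their minimizers can be computed in $\mathcal O(N\alpha(N)\log^2N)$ time.*

*Proof.* Let $B=1+\max_i y_i$, which exceeds the second component of every port. For each exit port $f=(s,v)$ with a finite value, consider
$$\varphi_f(u)=E_{k-1}(f)-C_s(u),\qquad v\le u\le B.$$
Let $H$ be the lower envelope of these functions, equal to $+\infty$ where none is defined. For $e=(t,w)$,
$$D_k(e)=\min_{u\le w}\big(H(u)+tu^2-2S_tu\big). \tag{4}$$

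Two of the functions differ by a polynomial of degree at most two, and their domains have the same right end. With ties broken by a fixed order, they cannot appear on the envelope in the pattern $f,f',f,f',f$. The envelope is therefore a Davenport–Schinzel sequence of order three. It has $m=\mathcal O(N\alpha(N))$ pieces and is computed by recursive merging in $\mathcal O(N\alpha(N)\log N)$ time (Sharir and Agarwal, 1995).

We take the pieces to be closed. This does not affect (4). Indeed, $H$ is right-continuous below $B$, so a piece agrees with $H$ except possibly at its right end, where it is at least $H$.

For a given $w$, the pieces contained in $(-\infty,w]$ form a prefix of the list. At most one further piece meets this half-line, and it is treated directly. Split the prefix into $\mathcal O(\log m)$ dyadic ranges of pieces, and submit the query $(t,S_t)$ to each range. Then apply Lemma 4 to every range. Each piece and each query takes part in $\mathcal O(\log m)$ ranges, which gives the stated time.

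The best piece identifies an optimal exit port $(s,v)$. The optimal $u$ in (2) is then the point of $[v,w]$ nearest to $AV(s,t)$. In particular, $D_k(e)$ is obtained by rational operations. ∎

The complete procedure is the following.

> **Algorithm 1.**
> 1. Construct the rectangles and their ports, and sort the ports at each node.
> 2. For $k=1,\dots,K$, evaluate (2) in every rectangle by Proposition 2, and then evaluate (3) at every node.
> 3. Select the minimum in Corollary 1 and trace the stored minimizers backwards.

**Theorem 1.** *Algorithm 1 solves LSP exactly in $\mathcal O(KI\alpha(I)\log^3I)$ time, and gives the optimal error for every smaller bound on the number of steps. If the bound $K$ is dropped, or replaced by a penalty $\lambda\ge0$ per step, an optimal fit can be found in $\mathcal O(I\alpha(I)\log^3I)$ time.*

*Proof.* Correctness follows from Corollary 1, since the ports do not depend on $K$. Step 1 takes $\mathcal O(n\log^2n)$ time. By Lemma 3 and Proposition 2, each iteration of step 2 takes $\mathcal O(n\alpha(n)\log^3n)$ time.

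For the second assertion, Lemma 1 and Proposition 1 hold with the same proofs. Drop the index $k$, keep the value zero at the exit ports of node $0$, and add $\lambda$ to (2). Process the rectangles $(X,Y)$ by increasing $\max X$. An entry port at a node $t\in X$ belongs to a rectangle $(X',Y')$ with $\max X'<q_t\le\max X$, so its value is already known. We evaluate (3) at $t$ when it is first needed. Each rectangle and each node is then processed once. ∎

## 5. A conditional lower bound

The *directed $k$-cycle hypothesis* (Ancona et al., 2019) states that for every $\eta>0$ there is a $k$ such that cycles of length $k$ in digraphs with $N$ arcs cannot be detected in $\mathcal O(N^{2-\eta})$ time. We reduce this detection problem to LSP.

### 5.1. Energy of convex polygons

By a *polygon* we mean the graph of a continuous piecewise linear function whose vertices have integer abscissas. Its *energy* is the integral of its squared slope. Adding a linear function changes the energies of all polygons with the same endpoints by the same amount. Replacing two consecutive segments, of horizontal lengths $a,b$ and slopes $u,u'$, by their chord lowers the energy by
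$$\frac{ab}{a+b}(u-u')^2. \tag{5}$$

For a set $T$ of nodes containing $0$ and $n$, let $G(T)$ be the energy of its hull. The slopes of that hull form the best monotone fit with breakpoints in $T$ (Barlow et al., 1972). Call $T$ *admissible* if its coordinates $q_t$ are pairwise at least $\delta$ apart. The optimal squared error is then
$$\sum_i y_i^2-G^*,\qquad G^*=\max\{G(T):T\text{ admissible},\ |T|\le K+1\}.$$
Moreover, $\sqrt{G(T)}$ is the norm of the projection of $y$ onto a closed convex cone. It is therefore a 1-Lipschitz function of $y$.

**Lemma 5.** *Suppose that the points of $T$ lie on or above a convex polygon from $P_0$ to $P_n$ with energy $\mathcal E$. Then $G(T)\le\mathcal E$. If the slope of the polygon jumps by $\kappa$ at an abscissa $t\notin T$, then $G(T)\le\mathcal E-\kappa^2/2$.*

*Proof.* Let $F$ be the polygon and $F'\ge F$ the hull of $T$. Let $f,f'$ be their vectors of unit increments. Summation by parts gives
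$$\langle f-f',f'\rangle=\sum_{i=1}^{n-1}\big(F'(i)-F(i)\big)(f'_{i+1}-f'_i)\ge0,$$
so $\|f'\|\le\|f\|$. For the second claim, first replace $F$ on $[t-1,t+1]$ by its chord and use (5). ∎

### 5.2. Encoding a layered digraph

Let $k\ge3$. Consider a digraph with layers $V_1,\dots,V_k$ and arcs only from $V_j$ to $V_{j+1}$, where $V_{k+1}=V_1$. The vertices of each layer carry distinct labels in $\{1,\dots,N\}$, and $V_1=\{1,\dots,m\}$. The arcs leaving each layer are listed as $e=1,\dots,N$, with repetitions if needed. We write $\operatorname{tail}(e)$ and $\operatorname{head}(e)$ for the labels of their ends.

**Proposition 3.** *In $I\log^{\mathcal O(1)}I$ time one can construct an instance of LSP with $I=16kN$, $K=m+3k+2$ and integer data of $\mathcal O(\log I)$ bits. Its optimal error, known to within $\pm1$, determines whether the digraph has a $k$-cycle.*

*Proof.* **Nodes and coordinates.** Let $n=16kN$, $\delta=4N$, $d_j=16jN$ and $c_j=d_j-8N$. For $1\le j\le k$, *gadget* $j$ occupies $[d_{j-1},d_j]$. For each arc $e$ leaving $V_j$, it contains the *triple* of nodes
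$$L_e=c_j-\delta+e,\qquad M_e=c_j+e,\qquad R_e=c_j+\delta+e.$$
The nodes $i$ and $n-i$, for $1\le i\le m$, are *anchors*. The first $m+1$ and the last $m+1$ gaps $q_{t+1}-q_t$ equal $\delta$. All other gaps equal 1.

An admissible set contains at most one node of each type $L,M,R$ from a gadget. If it contains $M_e$, it can contain $L_a$ only for $a\le e$, and $R_b$ only for $b\ge e$. The set formed by $0$, $n$, all anchors and one triple per gadget is admissible.

**Unperturbed heights.** We specify the heights $S_t$, which determine the data. Let
$$\Pi(t)=2\sum_{j=1}^k\max\{t-c_j,0\}.$$
Place $0$, $n$, the anchors and all $L_e,R_e$ on $\Pi$. Place $M_e$ at depth $\delta z_e$ below the midpoint of the points at $L_e$ and $R_e$, where
$$z_e=\sqrt{1/4-(e/\delta)^2}.$$
Place every other node on the segment $P_0P_n$. These last nodes lie on or above any convex polygon from $P_0$ to $P_n$.

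Let $H_j=(d_j,\Pi(d_j))$. For $0<j<k$, this is an auxiliary point and not a data point. The *track* of $e$ is the polygon through $H_{j-1},L_e,M_e,R_e,H_j$.

On gadget $j$, subtract the linear function that turns $\Pi$ into $|t-c_j|$. The track then has slopes
$$-1,\qquad e/\delta-z_e,\qquad e/\delta+z_e,\qquad 1.$$
Since $0<e/\delta\le1/4$ and $\sqrt3/4\le z_e<1/2$, all three jumps exceed $1/4$. The energy of the track is $8N+2\delta/4=10N$, whatever $e$ is. By comparison, the convex polygon through $H_{j-1},L_N,R_1,H_j$ has energy
$$9N-1+\frac{(N+1)^2}{7N+1}\le10N-1. \tag{6}$$
Let $\Gamma_j$ be the common energy of the tracks of gadget $j$ before the subtraction, and let $\Gamma=\sum_j\Gamma_j$. Thus $\Gamma$ is the energy of $\Pi$ minus $6kN$.

Let $T$ be admissible. In each gadget, take the track of $e$ if $M_e\in T$, and take the polygon of (6) if $T$ contains no node of type $M$. These polygons join into a convex polygon, and $T$ lies on or above it. Lemma 5 gives
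$$G(T)\le\Gamma-\tfrac1{32}\quad\text{unless $T$ contains a triple from every gadget.} \tag{7}$$

**Perturbation.** For a small $\varepsilon>0$, add the following amounts to the heights. Here $t$ is the abscissa of the node concerned.

| Node | Amount added |
|---|---|
| anchors $i$ and $n-i$ | $\varepsilon i^2$ |
| $L_e$ in gadget $1$ | $\varepsilon(2it-i^2)$, with $i=\operatorname{tail}(e)$ |
| $L_e$ in gadget $j>1$ | $\varepsilon\operatorname{tail}(e)(t-d_{j-1})$ |
| $R_e$ in gadget $j<k$ | $\varepsilon\operatorname{head}(e)(t-d_j)$ |
| $R_e$ in gadget $k$ | $\varepsilon(2i(n-t)-i^2)$, with $i=m+1-\operatorname{head}(e)$ |

In gadget 1, let the track of $e$ also pass through the anchors $1,\dots,\operatorname{tail}(e)$. In gadget $k$, let it also pass through the last $m+1-\operatorname{head}(e)$ anchors.

The energy of a track is $2\delta z_e^2$ plus terms that do not involve $z_e$. Readjust $z_e$ so that the energy equals
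$$\Gamma_1+\frac{\varepsilon^2\operatorname{tail}(e)}{4m}\ \text{ in gadget }1,\qquad \Gamma_k-\frac{\varepsilon^2\operatorname{head}(e)}{4m}\ \text{ in gadget }k,$$
and $\Gamma_j$ in the other gadgets. This changes $z_e^2$, which was at least $3/16$, by at most $\varepsilon n^{\mathcal O(1)}$.

Take $\varepsilon=n^{-c}$ for a sufficiently large absolute constant $c$. The readjustment is then possible, and every height moves by at most $\varepsilon n^{\mathcal O(1)}$. All heights are polynomially bounded, so the Lipschitz property preserves (7) with $1/64$ in place of $1/32$.

**Energy of a choice of arcs.** Choose one arc $e_j$ per gadget and put $\Delta=\operatorname{tail}(e_1)-\operatorname{head}(e_k)$. Join the $k$ tracks and remove the auxiliary vertices $H_1,\dots,H_{k-1}$. The resulting polygon $F$ has $K+\Delta$ segments.

The polygon $F$ is convex, with all jumps at least $\varepsilon$. At the triples this follows from the unperturbed jumps. At the left end, the slopes are
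$$\varepsilon,\ 3\varepsilon,\ \dots,\ (2i-1)\varepsilon,\ 2i\varepsilon,\qquad i=\operatorname{tail}(e_1),$$
and the right end is symmetric. The unused anchors lie above $F$, because a parabola lies above its tangents.

The two segments that met at $H_j$ both have horizontal length at least $3N$. Their slopes differ by $\varepsilon(\operatorname{head}(e_j)-\operatorname{tail}(e_{j+1}))$. By (5), the energy of $F$ is
$$\Gamma+\varepsilon^2\Big[\frac{\Delta}{4m}-\sum_{j=1}^{k-1}\theta_j\big(\operatorname{head}(e_j)-\operatorname{tail}(e_{j+1})\big)^2\Big],\qquad\theta_j\ge1. \tag{8}$$

If the arcs form a cycle, the vertices of $F$ form an admissible set of size $K+1$ with energy $\Gamma$. Hence $G^*\ge\Gamma$.

Conversely, suppose that an admissible set $T$ with $|T|\le K+1$ satisfies $G(T)>\Gamma-\varepsilon^2/(4m)$. By the perturbed form of (7), $T$ contains a triple from every gadget. It therefore lies on or above the corresponding polygon $F$. Since $\Delta/(4m)<1/4$, Lemma 5 and (8) imply the following:

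- $\operatorname{head}(e_j)=\operatorname{tail}(e_{j+1})$ for all $j<k$;
- $\Delta\ge0$;
- $T$ contains every vertex of $F$, because omitting one would cost at least $\varepsilon^2/2$.

The last item gives $K+\Delta\le K$. Thus $\Delta=0$ and the arcs form a cycle.

**Integer data.** Round all heights to multiples of $n^{-c'}$, computing the square roots by bisection. For a large constant $c'$, the Lipschitz property shows that $G^*$ changes by less than $\varepsilon^2/(16m)$. Multiply the heights by $n^{c'}$. The data become integers of $\mathcal O(\log I)$ bits, and the gap between the two cases exceeds 2. ∎

**Theorem 2.** *Let $0<\eta\le\gamma\le1$. Suppose that the optimal error of LSP can be computed to within $\pm1$ in $\mathcal O(I^{1+\gamma-\eta})$ time on all instances with $K\le I^\gamma$ and integer data of $\mathcal O(\log I)$ bits. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in $N^{2-\eta}\log^{\mathcal O(1)}N$ time in digraphs with $N$ arcs. In particular, the directed $k$-cycle hypothesis fails.*

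*Proof.* After deleting the vertices without outgoing arcs, at most $N$ vertices remain. For fixed $k$, colour coding (Alon et al., 1995) reduces the question to $\mathcal O(\log N)$ layered digraphs.

In each of them, split the first layer into $\mathcal O(N^{1-\gamma})$ groups of at most $N^\gamma$ vertices, and treat the groups separately. Discard a group if some layer is left without arcs. Otherwise apply Proposition 3. For large $N$, the instance satisfies $K\le N^\gamma+3k+2\le I^\gamma$. It is constructed and solved in $N^{1+\gamma-\eta}\log^{\mathcal O(1)}N$ time. Summing over the groups proves the claim. ∎

The two theorems can be compared in the same model of computation. On integer data of $\mathcal O(\log I)$ bits, round each value (2) to the nearest multiple of $1/K$. Algorithm 1 then handles only numbers of $\mathcal O(\log I)$ bits. The rounding errors add up over at most $K$ iterations, so it returns the optimal error to within $\pm1$.

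## 6. Conclusions

Segmented isotonic regression with a minimum step length can be solved exactly in $\mathcal O(KI\alpha(I)\log^3I)$ time, in place of $\mathcal O(KI^3)$. For $K=\lfloor I^\gamma\rfloor$ with $0<\gamma\le1$, the resulting exponent $1+\gamma$ is optimal under the directed $k$-cycle hypothesis. The bound on the number of steps and the minimum length each allow a near-linear algorithm when imposed alone. Under the hypothesis, their combination does not.

Our results are theoretical, and we have not implemented the algorithm. They concern the squared error and breakpoints at data coordinates. Other losses, and breakpoints placed freely between observations, are left open.
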